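# How Long Does Smooth Prediction Take to Become Universal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

SMOOTH PREDICTION, the portfolio algorithm of Agarwal and Hazan, follows the leader after adding a logarithmic barrier. We ask how many trading days it needs, on an arbitrary market with $n$ assets, before its average regret stays below $\varepsilon$. Unless $\varepsilon$ is extremely small compared with $1/n$, the answer is quasi-polynomial: $n^{\Theta(\log(1/\varepsilon))}$. This follows from matching upper and lower bounds of the form $T^{1-\Theta(1/\log n)}$ on the worst-case regret, for $n^2\le T\le 2^{\sqrt n}$.

The lower bound also shows that both exponents in the original analysis are optimal. These are the $1/r^2$ obtained when price relatives are at least $r$, and the $T^{2/3}$ obtained by mixing with the uniform portfolio.

## 1 Introduction

An investor divides her wealth among $n$ assets on each of $T$ days. On day $t$ she picks a portfolio $q_t$ in the simplex $\mathcal S^n$. The market then reveals a vector $x_t\ge0$ of price relatives, and her wealth is multiplied by the inner product $q_tx_t$. Her *regret* is

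$$\max_{p\in\mathcal S^n}\sum_{t=1}^T\log(px_t)-\sum_{t=1}^T\log(q_tx_t).$$

An algorithm is *universal* if its worst-case regret is $o(T)$. Cover's algorithm [Cov91] has regret $O(n\log T)$, so its average regret is below $\varepsilon$ after $O(\frac n\varepsilon\log\frac n\varepsilon)$ days.

Agarwal and Hazan [AH05] proposed a much simpler rule, SMOOTH PREDICTION, which maximizes past log-wealth plus a logarithmic barrier. Under the "no-junk-bonds" assumption that all price relatives lie in $[r,1]$, they bounded its regret by $O(nr^{-2}\log(nT))$. For general markets they changed the algorithm, mixing it with the uniform portfolio as in [HSSW98], and obtained regret $T^{2/3}$ up to factors polynomial in $n$ and $\log T$.

This leaves open whether the change is needed. The unchanged algorithm is known not to attain Cover's bound: van Erven et al. [EHKK20] asked whether it does, and Zimmert, Agarwal and Kale [ZAK22] proved a lower bound of $\Omega(2^n\log T\log\log T)$ for $T$ exponential in $n$. In terms of the horizon, their bound is $T^{\gamma}$ for a constant $\gamma<1/2$. The upper bound they quote for general markets is $O(n\log^nT)$, which is vacuous once $n\ge\log T$. These results allow the convergence time to be anything from polynomial to exponential in $n$.

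### 1.1 Our Results

We determine the convergence time up to a constant in the exponent. For $n^2\le T\le 2^{\sqrt n}$, the worst-case regret of SMOOTH PREDICTION is, up to a constant factor,

$$T^{\,1-\Theta(1/\log n)}.$$

The upper bound shows that any fixed accuracy is reached after polynomially many days, with no modification, tuning or assumption on the market. The lower bound shows that the degree of this polynomial must grow like $\log(1/\varepsilon)$. In particular, no bound of the form $\mathrm{poly}(n)\,T^{0.99}$ holds, so some modification was needed to obtain $T^{2/3}$.

The same construction settles three other exponents, using only logarithmically many assets:

- Under the no-junk-bonds assumption the regret can be $r^{-2+o(1)}\log T$.
- The modified algorithm has worst-case regret at least $T^{2/3-o(1)}$ for every mixing weight.
- The worst-case regret is at least $T^{1/2-o(1)}$ for every weight on the barrier.

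### 1.2 Why the leader forgets

The curvature that day $j$ contributes to the objective at $p$ is proportional to $1/(px_j)^2$. The leader therefore "forgets" day $j$ when it moves to a portfolio that would have done much better on that day. To keep causing regret, the market must keep making the leader forget.

Forgetting has a cost. The final leader cannot beat the sequence of one-day-ahead leaders, so gains on forgotten days must be offset by losses on other days. On average, those other days can lose only a factor of about $n$, and they must eventually be forgotten in their turn. As a result, each time the horizon grows by a factor $\mathrm{poly}(n)$, the fraction of days that cause regret drops by a constant factor. Our upper bound makes this argument precise, and our lower bound builds a market that loses no more than this.

### 1.3 Other related work

The closest work is [ZAK22]. From it we take the plan of bounding regret from below by one-day stability terms and steering the leader through exponentially many positions near the boundary. Steering a logarithmic barrier by repeated constraints also appears in the Klee–Minty constructions of Deza, Nematollahi and Terlaky [DNT08]. Our upper bound uses the be-the-leader argument [KV05] and the determinant potential of [AH05], applied at all time scales.

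Other algorithms avoid the phenomenon. Online Newton Step depends only linearly on $1/r$, up to logarithms [AHKS06]. Regret $O(n\log(T+n))$ is attained in polynomial time by adding a volumetric barrier [JOG22], and even with a daily cost independent of $T$ [JSS26]. On i.i.d. markets the logarithmic barrier alone gives expected regret $O(n\log T)$ [AO27].

## 2 Notation and Theorem Statements

A market is a sequence of nonzero vectors $x_1,\dots,x_T\in\mathbb R^n_+$, with $n\ge2$. Rescaling a vector changes neither the algorithm nor the regret. The same holds for appending all-ones vectors, so in lower bounds it suffices to use at most $T$ days. Logarithms are natural unless marked otherwise.

### 2.1 Smooth Prediction

For a barrier weight $\lambda>0$, let

$$F_t(p)=\sum_{j=1}^t\log(px_j)+\lambda\sum_{i=1}^n\log p(i),\qquad p_t=\operatorname*{argmax}_{p\in\mathcal S^n}F_t(p).$$

SMOOTH PREDICTION plays the *leader* $p_{t-1}$ on day $t$. As in [AH05], $\lambda=1$ unless stated otherwise. Let $R(n,T)$ be the supremum of its regret over all markets.

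**Theorem 1 (main)** *There are absolute constants $c,C>0$ such that:*

*(a) for all $n\ge 2$ and $T\ge1$,*
$$R(n,T)\le 82\,T^{1-c/\log n}+n\log(1+T/n)+n;$$

*(b) for $n\ge C$ and $n^2\le T\le2^{\sqrt n}$,*
$$R(n,T)\ge T^{1-C/\log n}.$$

**Corollary 2** *Let $T(n,\varepsilon)$ be the least $T_0$ such that $R(n,T)\le\varepsilon T$ for all $T\ge T_0$. There is an absolute $\varepsilon_0>0$ such that, for large $n$ and $2^{-n^{1/3}}\le\varepsilon\le\varepsilon_0$,*
$$T(n,\varepsilon)=n^{\Theta(\log(1/\varepsilon))}.$$

The upper bound in the corollary is immediate from (a). For the lower bound, apply (b) with $T=\lfloor n^{\log(1/\varepsilon)/(2C)}\rfloor$, which gives average regret at least $\sqrt\varepsilon$.

### 2.2 The no-junk-bonds assumption and the modified algorithm

**Theorem 3** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds whenever $0<r\le1/C_\delta$ and $T\ge r^{-C_\delta}$. On some market with at most $C_\delta\log(1/r)$ assets and price relatives in $[r,1]$, SMOOTH PREDICTION has regret at least $r^{-(2-\delta)}\log T$.*

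MODIFIED SMOOTH PREDICTION has a parameter $\alpha\in[0,1]$. It scales $x_t$ to have maximum entry 1 and feeds $\bar x_t=(1-\frac\alpha n)x_t+\frac\alpha n\vec1$ to SMOOTH PREDICTION. It plays $(1-\alpha)p_{t-1}+\frac\alpha n\vec 1$.

**Theorem 4** *For every $\delta\in(0,1)$ and all sufficiently large $T$, there is $n=O_\delta(\log T)$ for which the following hold.*

*(a) For every $\alpha$, MODIFIED SMOOTH PREDICTION has worst-case regret at least $T^{2/3-\delta}$.*

*(b) For every $\lambda>0$, SMOOTH PREDICTION with barrier weight $\lambda$ has worst-case regret at least $T^{1/2-\delta}$.*

The exponents $2$ and $2/3$ match the upper bounds of [AH05]. The exponent $1/2$ is attained by $\lambda=\sqrt T$, by Lemma 5 and inequality (3) below.

## 3 Proof of Main Theorem

Both parts start from the following standard lemma, proved in Appendix A. Call $F_t(p_t)-F_t(p_{t-1})\ge0$ the *increment* of day $t$.

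**Lemma 5** *The regret is at least the sum of the increments, and at most*
$$\sum_{t=1}^T\log\frac{p_tx_t}{p_{t-1}x_t}+\lambda n\log(1+T/n)+n.$$

### 3.1 The upper bound

Regard the barrier as $n$ extra days $j\le0$ whose price relatives are the basis vectors. Sums over $j\le u$ include these days, with weight $\lambda$. The optimality condition for $p_u$ says that

$$\sum_{j\le u}\Big(\frac{qx_j}{p_ux_j}-1\Big)=0\qquad\text{for all }q\in\mathcal S^n.\tag{1}$$

Let $u\le v$ and $\rho_j=p_ux_j/p_vx_j$. Adding (1) at time $u$ with $q=p_v$ to (1) at time $v$ with $q=p_u$ gives

$$\sum_{j\le u}\frac{(1-\rho_j)^2}{\rho_j}=\sum_{u<j\le v}(1-\rho_j).\tag{2}$$

Apply this to $(u,v)=(t-1,t)$. The right side is $\xi_t=1-p_{t-1}x_t/p_tx_t$, so $\xi_t\ge0$. Some barrier day has $\rho_j\le1-\xi_t$, and hence $\lambda\xi_t^2/(1-\xi_t)\le\xi_t$. Therefore

$$\log\frac{p_tx_t}{p_{t-1}x_t}\le\frac{\xi_t}{1-\xi_t}\le\frac1\lambda.\tag{3}$$

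For the rest of this subsection $\lambda=1$. Then $\xi_t\le1/2$, and the left side of (3) is at most $2\xi_t$.

A *window* is an integer interval $I=[s,t]\subseteq[0,T]$. Its *days* are $s+1,\dots,t$, and windows are *disjoint* if they share no day. Define

$$o_j(I)=1-\frac{\min_{u\in I}p_ux_j}{\max_{u\in I}p_ux_j},\qquad w(I)=\sum_{s<j\le t}o_j(I).$$

Both quantities increase with $I$. When $u,v\in I$, the positive terms on the right of (2) sum to at most $w(I)$.

The first lemma limits how much can be forgotten within a window.

**Lemma 6** *Let $J=[s,t]$ and $\mu_j=\max_{u\in J}p_ux_j$. Then*
$$\sum_{s<j\le t}\log\frac{\mu_j}{p_jx_j}\le(8+2\log n)\,w(J).$$

**Proof:** Write $w=w(J)$. Since $\log(p_jx_j)\ge F_j(p_j)-F_{j-1}(p_{j-1})$, telescoping gives

$$\sum_{s<j\le t}\log\frac{p_tx_j}{p_jx_j}\le F_s(p_s)-F_s(p_t)\le\sum_{j\le s}\Big(\frac{p_sx_j}{p_tx_j}-1\Big)=\sum_{s<j\le t}\Big(1-\frac{p_sx_j}{p_tx_j}\Big)\le w,$$

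where the equality is (1).

It remains to bound the sum of $\log(\mu_j/p_tx_j)$. A day with $o_j(J)\le1/2$ contributes at most $2o_j(J)$, so these days contribute at most $2w$. The other days form a set $E$ with $|E|\le2w$.

Fix $u\in J$ and apply (2) with $v=t$. Since $(1-\rho)^2/\rho\ge(\rho-2)_+$, we get

$$\sum_{j\le u}(\rho_j-2)_++\sum_{u<j\le t}(\rho_j-1)_+\le w.$$

Hence $\sum_{j\in E}p_ux_j/p_tx_j\le2|E|+w\le5w$.

Let $u_i\in J$ be a time at which the $i$-th coordinate of the leader is largest. Then $\mu_j\le\sum_ip_{u_i}x_j$, so $\sum_{j\in E}\mu_j/p_tx_j\le5nw$. By the inequality $\log y\le\log n+y/n$, the days of $E$ contribute at most $2w\log n+5w$. □

For $\tau\ge1$, call $[s,t]$ *$\tau$-minimal* if $w([s,t-1])<\tau\le w([s,t])$. Set

$$\Lambda=e^{50(8+2\log n)},\qquad Q=6050\,n^3\Lambda^4=n^{O(1)}.$$

**Lemma 7** *Take disjoint $\tau$-minimal windows inside a window $J$. For a day $j$ of one of them, $I$, write $o_j=o_j(I)$. For every $\eta>0$, the number of these days with $o_j>\eta$ is at most $(w(J)+Q\tau/\eta^4)/50$.*

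**Proof:** The terms in Lemma 6 are nonnegative, so at most $w(J)/50$ days have $\mu_j>\Lambda\,p_jx_j$. Let $E$ be the set of remaining days with $o_j>\eta$, and let $k=|E|$.

Rescale the coordinates by $\bar p(i)=\max_{u\in J}p_u(i)$, putting

$$y_u(i)=p_u(i)/\bar p(i),\qquad b_j(i)=\bar p(i)x_j(i)/\mu_j.$$

For $u\in J$ these vectors lie in $[0,1]^n$, and $b_jy_u=p_ux_j/\mu_j\in[0,1]$.

For any window $I'=[s',t']\subseteq J$ and any $u\le v$ in $I'$,

$$\sum_{j\in E,\ j\le t'}\big(b_j(y_u-y_v)\big)^2\le2w(I').\tag{4}$$

Indeed, the terms with $j\le u$ are at most the corresponding terms on the left of (2), and every other term is at most $o_j(I')$.

Let $I=[s,t]$ be one of the minimal windows, and consider the sum in (4) taken over $j\le t$. For $u,v\in[s,t-1]$ it is at most $2\tau+1\le3\tau$, and for $(u,v)=(t-1,t)$ it is at most 2. By the triangle inequality it is at most $10\tau$ for all $u,v\in I$.

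Put $V_j=\frac\tau nI_n+\sum_{i\in E,\,i\le j}b_ib_i^\top$. If $j\in E$ is a day of $I$, then $(y_u-y_v)^\top V_j(y_u-y_v)\le11\tau$ for all $u,v\in I$. Some such $u,v$ satisfy $b_j(y_u-y_v)\ge\eta/\Lambda$. Cauchy–Schwarz gives

$$\eta^2/\Lambda^2\le11\tau\,b_j^\top V_j^{-1}b_j.$$

We now use the potential of [AH05]. Since $b^\top V^{-1}b=1-\det(V-bb^\top)/\det V$ and $1-y\le-\log y$, the sum of $b_j^\top V_j^{-1}b_j$ over $E$ is at most the total increase of $\log\det V$. By the trace bound on the determinant, this is at most $n\log(1+kn/\tau)\le n\sqrt{kn/\tau}$. Thus

$$k\le121\,n^3\Lambda^4\tau/\eta^4=Q\tau/(50\eta^4).\qquad\square$$

**Proof:** [Theorem 1(a)] Let $g(\tau)$ be the largest number of disjoint windows with $w\ge\tau$. Put $\gamma=1/\log_2Q\le1/8$ and

$$A=\max\Big\{50,\ \sup_{1\le\tau\le T}g(\tau)(\tau/T)^{1-\gamma}\Big\}<\infty.$$

Fix $\tau\in[1,T]$ and take $g(\tau)$ disjoint windows with $w\geq\tau$. By shortening them we may assume they are $\tau$-minimal. For $i\ge1$ let $\tau_i=16^iQ\tau$.

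For each $i$ with $\tau_i\le T$, cut $[0,T]$ greedily from the left into $\tau_i$-minimal windows and a remainder. Mark the last day of each of these minimal windows. Removing the marked days leaves at most $g(\tau_i)+1$ windows, each with $w<\tau_i$.

Discard every $\tau$-minimal window that has a marked day, for any $i$. The number discarded is at most

$$\sum_{i:\tau_i\le T}g(\tau_i)\le A(T/\tau)^{1-\gamma}\,\frac2Q\sum_{i\ge1}16^{-7i/8}\le0.01A(T/\tau)^{1-\gamma}.$$

Let $k_i$ count the days of the surviving windows with $o_j>2^{-i}$. If $\tau_i\le T$, Lemma 7 gives

$$k_i\le(g(\tau_i)+1)\frac{\tau_i}{25}\le\frac{2A}{25}\tau_i^\gamma T^{1-\gamma}.$$

If $\tau_i>T$, the last bound holds because $k_i\le T$.

Every $o\in[0,1]$ satisfies $o\le\sum_{i\ge1:\,2^{-i}<o}2^{-i}$, and $\tau_i^\gamma\le2\cdot2^{i/2}\tau^\gamma$. So the number of surviving windows is at most

$$\frac1\tau\sum_{i\ge1}2^{-i}k_i\le\frac{4A}{25}(T/\tau)^{1-\gamma}\sum_{i\ge1}2^{-i/2}\le0.39A(T/\tau)^{1-\gamma}.$$

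The supremum in the definition of $A$ is therefore at most $0.4A$. Hence $A=50$ and $g(1)\le20T^{1-\gamma}$.

Finally, $\xi_t=o_t([t-1,t])$. Group consecutive days until their $\xi_t$ sum to at least 1. Each complete group is a window with $w\ge1$, so $\sum_t\xi_t\le2g(1)+1$. Lemma 5 and (3) finish the proof. □

### 3.2 The lower bound

All our lower bounds come from the following lemma.

**Lemma 8** *For every $\beta\in(\frac12,1)$ there are integers $\Gamma,P_0$ and a constant $c_\beta>0$ with the following property. Let $P\ge P_0$, $L\ge3$ and $2P^3+LP^2\le n\le P^{L+1}$ be integers. Then there are markets $\mathcal E(1),\mathcal E(2),\dots$ on $n$ assets, called epochs, such that:*

1. *$\mathcal E(W)$ has at most $W\Gamma^LP^{L+3}$ days.*
2. *On each day, the ratio of the largest to the smallest price relative is at most $\Gamma^LP^{\beta L+3}$.*
3. *Suppose $\lambda\le W$ and $\mathcal E(W)$ is preceded only by epochs, of total length at most $W/P^{L+1}$. Then the increments of its days sum to at least $c_\beta P^{L+3}$.*

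**Proof:** [Theorem 1(b)] Take $\beta=3/4$ and

$$L=\lceil5\log T/\log n\rceil,\qquad P=\lfloor(T/\Gamma^L)^{1/(L+3)}\rfloor.$$

Then $n^{1/7}/\Gamma-1\le P\le n^{1/5}$ and $P^{L+3}\ge T/(4\Gamma)^L=T^{1-O(1/\log n)}$. For large $n$ we have $P\ge P_0$ and $P^{L+1}\ge T^{0.9}n^{-0.4}\ge n$. Also $2P^3+LP^2=O(n^{0.9})\le n$.

The epoch $\mathcal E(1)$ fits in $T$ days, and by Lemma 5 its regret is at least $c_\beta P^{L+3}$. Since $T^{1/\log n}\ge e^2$, the constant can be absorbed in the exponent. □

### 3.3 Proof of Lemma 8

We use a constant $\kappa\ge4$ and an integer constant $M\ge48$, both fixed in Section 3.4. Put $K=\kappa P^\beta$, and take $P_0\ge4$ large enough that $K\le P$. Note that $P/K^2\le1/2$. In Sections 3.3 and 3.4, constants hidden by $O(\cdot)$ depend on $\beta$ only, and not on $\kappa$ or $M$.

**Assets.** The assets are divided into *groups*. There are $P^3$ groups of two assets, called *pairs*, and $L$ further groups $G_1,\dots,G_L$. Each $G_a$ consists of $P$ *banks*, and each bank has $P$ assets, numbered $1,\dots,P$. Leftover assets join $G_L$ and belong to no bank.

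For $z\in\mathbb R^n_{>0}$, let $m_g=\sum_{i\in g}z_i$ be the mass of group $g$. Let $\omega_g=P^{-3}$ for pairs and $\omega_g=1$ for the other groups, and put $Z=\sum_g\omega_gm_g$.

We describe a day by a *row*, which is a linear form $\ell(z)$ with nonnegative coefficients. The price relative of an asset $i\in g$ is its coefficient divided by $\omega_g$. The point $z$ represents the portfolio $p(i)=\omega_gz_i/Z$, so that $\ell(z)=Z\cdot px$.

**Kernels.** Let $d(s,c)$ denote distance on the cycle of length $P$. For $c,s\in\{1,\dots,P\}$ define

$$A_c(s)=\Big(\frac{d(s,c)}P\Big)^\beta,\qquad B_c(s)=\Big(\frac P{\max\{1,d(s,c)\}}\Big)^\beta,$$

$$C_c(s)=1+\mathbf 1[s<c],\qquad D_c(s)=1+\mathbf 1[s\ge c].$$

A kernel $v$ placed on a bank of $G_a$ is the form $K^a\sum_sv(s)z_s$, where $s$ ranges over that bank.

The kernels $C$ and $D$ will move the leader along a bank. A row containing $A_c$ is gradually forgotten once the leader leaves position $c$. The reciprocal kernel $B_c$ supplies the offsetting loss described in Section 1.2.

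**Runs.** The *level-0 run* goes through the pairs $\{i,i'\}$ in turn. For each pair it repeats the two rows $2z_i+z_{i'}$ and $z_i+2z_{i'}$, alternately, $W$ times each. Its length is $N_0=2WP^3$.

For $a\ge1$, the *level-$a$ run* on a given bank of $G_a$ is the following sequence. All kernels are placed on that bank, and $S=N_{a-1}$.

1. Output $MS$ copies of each of $C_1,\dots,C_P$.
2. For $c=1,\dots,P$:
   - Output $3MS$ copies of $D_c$.
   - Output *block $c$*. This is the level-$(a-1)$ run on the $c$-th bank of $G_{a-1}$ (the level-0 run if $a=1$), with $A_c$ added to each of its rows.
   - Output $S$ copies of $B_c$.
3. Output $2MS$ copies of each of $C_1,\dots,C_P$.

Its length is $N_a=(6M+2)PN_{a-1}$. By cyclic symmetry and the identity $C_c+D_c=3$, all assets of the bank have the same total coefficient over a complete run. Consequently:

$$\text{over a complete level-}(a+1)\text{ run, all assets of }G_a\text{ have the same total coefficient.}\tag{5}$$

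**The epoch.** Let $U=N_L$. The epoch starts with $\omega_gU$ copies of the row $m_g$ for every group $g$. We call these rows *anchors*. It continues with the level-$L$ run on the first bank of $G_L$. Finally, we add the *floor* $Z/(20(L+2))$ to every row.

The epoch has $(L+2)U$ days. Its price relatives lie between $1/(20(L+2))$ and $4K^LP^3$. This gives properties 1 and 2 for a suitable $\Gamma$.

**Test days.** A *test day* is one whose row comes from the first of the two alternating rows of a pair. There are $WP^{L+3}$ of them. We show that each has increment $\Omega(1/W)$, which gives property 3.

Fix a test day $t$. For each $a\ge1$ it lies in one level-$a$ run, the *current* one, and in some block $c_a$ of that run. Asset $c_a$ of that run's bank is called *active*. All other assets of $G_a$ are *idle*.

Divide the earlier rows of the current level-$L$ run into classes. Class 0 consists of the earlier rows of the current level-0 run. For $a\ge1$, class $a$ consists of the rows of the current level-$a$ run that precede block $c_a$. A row of class $a$ carries the kernel $A_{c_b}$ at every level $b>a$, and this kernel vanishes on the active asset. Rows of earlier epochs are called *old*.

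Summing over all rows before day $t$, define

$$\Psi(z)=\sum_\ell\log\ell(z)+\lambda\sum_i\log z_i-UZ.$$

This function is strictly concave. Up to a constant it equals $F_{t-1}(p)+(t-1+\lambda n)\log Z-UZ$, so its maximizer represents $p_{t-1}$. We will locate the maximizer in the region

$$\mathcal B=\Big\{z>0:\ \tfrac12\le m_g\le4\text{ for all }g,\quad z_s\le W/N_{a-1}\text{ for all }a\text{ and all idle }s\in G_a\Big\}.$$

Since $W/N_{a-1}\le1/(2P^3(8P)^{a-1})$ and $n\le P^{L+1}$, the following facts hold throughout $\mathcal B$.

- **(B1)** The idle assets of each group have total mass at most $1/4$. Hence active coordinates lie in $[\frac14,4]$.
- **(B2)** The floor lies in $[\frac1{60},\frac15]$. Through the kernels, idle assets contribute at most $\sum_aP^{a+2}W/N_{a-1}\le4/7$ to any row of the run. These two contributions total at most 1.
- **(B3)** A row in block $c$ of class $b\ge1$ receives at least $K^bA_c(c_b)/4=\kappa K^{b-1}d(c,c_b)^\beta/4$ from its level-$b$ kernel. The other rows of class $b$ have value at least $K^b/4$. All earlier rows of the present epoch have value at least $1/2$.

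The next claim is proved in Section 3.4.

**Claim 1** *Let $z\in\mathcal B$, let $h$ be the active asset of $G_a$, and let $s\in G_a$ be idle. The rows of classes $0,\dots,L$ contribute at most $-3N_{a-1}$ to $\partial_s\Psi-\partial_h\Psi$.*

**Claim 2** *The maximizer of $\Psi$ lies in $\mathcal B$.*

**Proof:** Let $z$ maximize $\Psi$ over $\mathcal B$. It exists because of the barrier. By concavity it suffices to show that no constraint of $\mathcal B$ is tight at $z$.

Suppose $z_s=W/N_{a-1}$ for an idle $s\in G_a$, and consider $\partial_s\Psi-\partial_h\Psi$. The anchors and the term $UZ$ contribute nothing. The barrier contributes at most $\lambda/z_s\le N_{a-1}$. An old row has value at least $1/60$, and its coefficients within a group differ by at most $P^{L+1}$. So old rows contribute at most $60W\le N_{a-1}$. By Claim 1 the total is negative, and moving a little mass from $s$ to $h$ increases $\Psi$ within $\mathcal B$. This is a contradiction.

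We may therefore rescale any group slightly without violating an idle constraint. The derivative of $\Psi$ under rescaling of $g$ is $\sum_{i\in g}z_i\partial_i\Psi$. Write $U_g=\omega_gU$.

If $m_g=1/2$, each anchor of $g$ contributes at least $5/7$, by (B2). The derivative is then at least $\frac57U_g-\frac12U_g>0$.

Suppose $m_g=4$. Since $\sum_\ell1/\ell(z)\le2(L+2)U+60W\le4(L+2)U$, the floors contribute at most $\frac45U_g$. Apart from its floor, each row involving $g$ contributes at most 1. There are $U_g$ such anchors and at most $U_g$ such rows in the run. Old rows and the barrier add at most $W+\lambda|g|\le U_g$. The derivative is at most $(\frac45+3-4)U_g<0$.

Both cases contradict maximality. □

Now let $z$ be the maximizer, and let $\{i,i'\}$ be the pair of the test day. The collection of earlier rows is invariant under exchanging $i$ and $i'$, so $z_i=z_{i'}\ge1/4$.

Move mass $\zeta\le1/120$ from $i'$ to $i$. This preserves $Z$. It changes only the rows that come from this pair's two level-0 rows, each by $\pm\zeta$. At most $2W$ of these are in class 0, at most $W$ are old, and $2WP^{b-1}$ are in each block of class $b$. By (B3), the sum of $\ell(z)^{-2}$ over these rows is at most

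$$O(W)+O(W)\sum_{b\ge1}(P/K^2)^{b-1}\sum_{d\ge1}d^{-2\beta}=O(W).$$

We have $\nabla\Psi(z)=0$, $\lambda\le W$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. So the move lowers $\Psi$, and hence $F_{t-1}$, by $O(W\zeta^2)$.

All kernels in the row of day $t$ vanish on the active assets. By (B2) this row has value at most 9, and the move raises it by $\zeta$. The increment of day $t$ is therefore at least $\zeta/18-O(W\zeta^2)$. Taking $\zeta$ to be a small constant times $1/W$ makes this $\Omega(1/W)$, which proves Lemma 8. □

### 3.4 Proof of Claim 1

We need four estimates on the kernels, proved in Appendix B.

**Lemma 9** *Let $s\ne h$ be in $\{1,\dots,P\}$ and let $\Delta=|s-h|$. Then:*

*(i) $\sum_{c\ne h}1/A_c(h)\le\sum_cB_c(h)=O(P)$;*

*(ii) $\sum_c\big(|A_c(s)-A_c(h)|+|B_c(s)-B_c(h)|\big)=O(P^\beta\Delta)$;*

*(iii) $\sum_{c\ne h}|A_c(s)-A_c(h)|/A_c(h)^2=O(P^\beta\Delta)$;*

*(iv) $\sum_{c<h}\Big(\dfrac{A_c(s)}{A_c(h)}+\dfrac{B_c(s)}{B_c(h)}-2\Big)\le O(\Delta)$.*

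Identify the assets of the current bank of $G_a$ with their numbers, so that $h=c_a$. Put $S=N_{a-1}$. Let $\Delta=|s-h|$ if $s$ is in this bank, and $\Delta=P$ otherwise.

For a row $\ell$, let $K^av(\cdot)$ be its coefficients on $G_a$, excluding the floor. Its contribution to $z_h(\partial_s\Psi-\partial_h\Psi)$ is

$$\Phi(\ell)=\frac{K^az_h\,(v(s)-v(h))}{\ell(z)}=\frac{v(s)-v(h)}{v(h)+e},\qquad e=\frac{\ell(z)}{K^az_h}-v(h)\ge0.$$

We sum $\Phi$ class by class.

**Class $a$.** These rows have $e=O(1/K)$. To see this, note that their kernels at levels above $a$ vanish on the active assets. At level $a-1$ they use a bank other than the current one. Each level $1\le b\le a-2$ contributes at most $4K^{b+1}$ to their value, and a pair contributes at most 8. The rest is covered by (B2).

If $s$ is outside the current bank, all these rows have $\Phi\le0$. The $MSP$ rows of type $C$ have $e\le4/K\le1$, so they contribute at most $-MS\Delta/2$.

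Suppose $s$ is in the current bank. Replacing $e$ by 0 changes $\Phi$ by at most $e\,|v(s)-v(h)|/v(h)^2$. With $e=0$, the rows of types $C$ and $D$ contribute exactly $-MS\Delta/2$:

- If $s>h$, only the kernels $C_c$ with $h<c\le s$ matter, and each copy gives $-1/2$.
- If $s<h$, each $c$ with $s<c\le h$ gives $MS$ from $C_c$ and $-3MS/2$ from $D_c$.

At most $4MS\Delta$ of these rows have $v(s)\ne v(h)$, so the error from setting $e=0$ is $O(MS\Delta/K)$.

The remaining rows are $S$ rows with kernel $A_c$ and $S$ rows with kernel $B_c$, for each $c<h$. With $e=0$ they contribute at most $O(S\Delta)$, by (iv). By (ii) and (iii), the error is $O(SP^\beta\Delta/K)=O(S\Delta)$.

In all cases class $a$ contributes at most

$$-\tfrac12MS\Delta+O(MS\Delta/\kappa)+O(S\Delta).$$

**Classes $b<a$.** These rows carry $A_h$ on the current bank, so $\Phi(\ell)\le4\kappa K^{a-1}\Delta/\ell(z)$. By (B3) and (i), the sum of $1/\ell(z)$ over class $b$ is $O(N_b/K^b)$. Since $K\le P$, the ratios $N_b/K^b$ grow by a factor of at least 8 with each level. Their sum over $b<a$ is therefore $O(S/K^{a-1})$, and these classes contribute $O(\kappa S\Delta)$.

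**Class $a+1$.** Rows with $v\ne0$ lie in complete level-$a$ runs on distinct banks, none of them current. Thus $v(h)=0$, and at most one of the runs involves $s$. If one does, then $\Delta=P$, and by (i) the sum of $v(s)$ over that run is $O(MSP)$. By (B3), $\ell(z)\ge\kappa K^a/4$. This class contributes $O(MS\Delta/\kappa)$.

**Classes $b\ge a+2$.** Block $c$ of class $b$ contains $P^{b-a-2}$ complete level-$(a+1)$ runs. Every row of the class with $v\ne0$ lies in such a run.

Fix one of these runs. All its rows receive the same amount $Y$ from the floor and the levels above $a+1$, and $Y\ge\kappa K^{b-1}d(c,c_b)^\beta/4$ by (B3). A row with $v\ne0$ has a kernel of type $A$ at level $a+1$, so $0\le\ell(z)-Y=O(K^{a+1})$.

By (5), the differences $v(s)-v(h)$ sum to zero over the run. Their absolute values sum to $O(MSP^\beta\Delta)$. This follows from (ii) and the definitions of $C,D$ if $s$ and $h$ share a bank, and from (i) otherwise. Hence the run contributes

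$$K^az_h\sum_\ell(v(s)-v(h))\Big(\frac1{\ell(z)}-\frac1Y\Big)=O\Big(\frac{K^{2a+1}MSP^\beta\Delta}{Y^2}\Big)=\frac{O(MS\Delta/\kappa)}{K^{2(b-a-2)}\,d(c,c_b)^{2\beta}}.$$

Multiply by $P^{b-a-2}$ and sum over $c$ and $b$. Since $2\beta>1$ and $P/K^2\le1/2$, the result is $O(MS\Delta/\kappa)$.

**Total.** Adding the four cases gives

$$\sum_\ell\Phi(\ell)\le MS\Delta\Big(-\frac12+O(1/\kappa)+O(\kappa/M)\Big).$$

Choose first $\kappa$ and then $M\ge48$ so large that the bracket is at most $-1/4$. Dividing by $z_h\le4$ gives at most $-MS/16\le-3S$. □

## 4 Application to the Bounds of Agarwal and Hazan

We now apply Lemma 8 with $\beta$ close to $1/2$ and $P$ constant. Given a small $\theta>0$, take $\beta=\frac12+\theta$, and take $P\ge P_0$ with $\Gamma\le P^\theta$. Write $N=P^L$. With constants depending on $\theta$, the epoch $\mathcal E(W)$ then has

- length $O(WN^{1+\theta})$,
- ratio of price relatives $O(N^{1/2+2\theta})$,
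- total increment $\Omega(N)$,

and it needs only $O(\log N)$ assets. We scale every vector to have maximum entry 1.

**Proof:** [Theorem 3] Let $L$ be the largest integer with $\Gamma^LP^{\beta L+3}\le1/r$, and let $n=2P^3+LP^2$. All price relatives lie in $[r,1]$. For $\theta$ small enough, $N=\Omega(r^{-(2-\delta/2)})$.

Put $H=2\Gamma^LP^{2L+4}=r^{-O(1)}$ and play $\mathcal E(1),\mathcal E(H),\mathcal E(H^2),\dots$ in order. The epochs before $\mathcal E(H^k)$ have total length at most $H^k/P^{L+1}$. So property 3 applies to every epoch, and $\lfloor\log T/\log H\rfloor$ epochs fit in $T$ days. For $T\ge H$ the regret is

$$\Omega\big(r^{-(2-\delta/2)}\log T/\log(1/r)\big),$$

which exceeds $r^{-(2-\delta)}\log T$ for small $r$. □

**Proof:** [Theorem 4] Take $\theta=\delta/10$ and $n=2P^3+P^2\lceil\log_PT\rceil$. For large $T$, this $n$ satisfies the hypothesis of Lemma 8 for both choices of $L$ below.

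(a) Choose $L$ so that $N=\Theta(T^{2/3})$. Let $r=\Omega(N^{-1/2-2\theta})$ be the smallest price relative in $\mathcal E(1)$.

Suppose $\alpha\le rN^{-2\theta}$. Since $\alpha/n\le r$, there is a market $x_t\ge0$ whose smoothed version $\bar x_t$ is $\mathcal E(1)$. Passing from SMOOTH PREDICTION on $\bar x$ to the modified algorithm on $x$ changes each daily return by at most $2\alpha$, both for the algorithm and for any fixed portfolio. All returns on $\bar x$ are at least $r$. So the regret changes by $O(N^{1+\theta}\alpha/r)=o(N)$ and remains $\Omega(T^{2/3})$.

Otherwise $\alpha=\Omega(T^{-1/3-3\theta})$. Let $x_t=e_1$ on every day. The algorithm's daily return is at most $1-\alpha/2$, so its regret is at least $\alpha T/2=\Omega(T^{2/3-3\theta})$.

(b) Let $W=\lceil\sqrt T\rceil$, and let $L$ be the largest integer with $W\Gamma^LP^{L+3}\le T$. If $\lambda\le W$, then $\mathcal E(W)$ gives regret $\Omega(N)=\Omega(T^{1/(2+2\theta)})$.

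If $\lambda>W$, let $x_t=e_1$ on every day. Then $p_t(1)=(t+\lambda)/(t+\lambda n)\le2/3$ for $t\le W$, so the regret is at least $W\log\frac32$. □

## 5 Conclusions

SMOOTH PREDICTION reaches any fixed accuracy on every market after polynomially many days, but the degree of the polynomial grows logarithmically with the inverse accuracy. The exponents in its original guarantees cannot be improved without a superpolynomial dependence on the number of assets.

We have not optimized the constants in Theorem 1, and they are far apart. It would be interesting to know whether the exponent has the form $1-(c^*+o(1))/\log n$ for a single constant $c^*$.

## A Proof of Lemma 5

The increments sum to $F_T(p_T)-F_0(p_0)-\sum_t\log(p_{t-1}x_t)$. Since $F_0(p_T)\le F_0(p_0)$, this is at most the regret against $p_T$.

For the upper bound, let $p^*$ be the best portfolio in hindsight and let $q=(Tp^*+\vec1)/(T+n)$. Summing $\log(p_tx_t)\ge F_t(p_t)-F_{t-1}(p_{t-1})$ gives

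$$\sum_t\log(p_tx_t)\ge F_T(q)-F_0(p_0)\ge\sum_t\log(p^*x_t)-T\log\Big(1+\frac nT\Big)-\lambda n\log\Big(1+\frac Tn\Big).$$

Finally, $T\log(1+n/T)\le n$. □

## B Proof of Lemma 9

(i) For $c\ne h$ we have $B_c(h)=1/A_c(h)$. Also $\sum_cB_c(h)\le P^\beta+2\sum_{d=1}^P(P/d)^\beta=O(P)$, because $\beta<1$.

(ii) If $s$ and $h$ are adjacent, the two sums are total variations around the cycle of functions that are monotone in the distance from one point. They are at most 2 and $2P^\beta$ respectively. The general case follows from the triangle inequality.

(iii) We have $|A_c(s)-A_c(h)|\le(\Delta/P)^\beta$. The sum is therefore at most $2P^\beta\Delta^\beta\sum_{d\ge1}d^{-2\beta}$, and $2\beta>1$.

(iv) The term $c=s$, if present, equals $d(s,h)^\beta-2\le\Delta$. For any other $c$ the two ratios are reciprocal. The term then equals $(u-1)^2/u$, where $1\le u\le(1+\Delta/d)^\beta$ and $d=\min\{d(c,s),d(c,h)\}\ge1$. Each value of $d$ occurs at most four times. These terms therefore sum to at most

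$$4\sum_{d\le\Delta}(2\Delta/d)^\beta+4\sum_{d>\Delta}(\Delta/d)^2=O(\Delta).\qquad\square$$
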